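# PATH CONNECTEDNESS OF SOLUTION SETS FOR STRICTLY CONVEX PARTIALLY ORDERED SET OPTIMIZATION PROBLEMS CHARACTERIZES REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces in which strictly convex set optimization problems, ordered by the Minkowski difference, always have path connected solution sets. Throughout, the ordering cone is closed, convex, pointed and solid, the feasible set is compact and convex, and the objective map is Hausdorff continuous and strictly natural quasi-convex. If its values are weakly compact, then the minimal and weak minimal solution sets coincide and form an absolute retract. In every nonreflexive Banach space, on the other hand, each coanalytic space is homeomorphic to an open and closed part of the solution set of a Lipschitz, strictly convex problem with closed bounded convex values. Two decision variables suffice for a disconnected solution set. Hence path connectedness holds for all problems with closed bounded convex values if and only if the space is reflexive. For games under uncertainty with weakly compact values, we show that the robust Nash equilibrium set is an absolute retract when the graph of strategic dependence is acyclic, and can be any nonempty Polish space when that graph has a directed cycle.

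**Keywords.** Absolute retract; Minkowski difference; Nash equilibrium games; Path connectedness; Reflexive Banach space.

## 1. INTRODUCTION

Set optimization deals with problems whose objective assigns a set to each decision. Such problems arise, for instance, when the outcome of a decision is uncertain; see [3, 13]. A notion of solution requires a rule for comparing sets. The rules of Kuroiwa [15] are preorders. Karaman et al. [10] used the Minkowski difference to define rules that are partial orders on the family of all nonempty bounded sets. In their lower order, $A$ precedes $B$ when $B$ can be translated into $A$ by a vector of the negative cone.

A basic question is whether any two solutions can be joined by a path of solutions. For efficient points of convex sets, see Peleg [17] and Makarov and Rachkovski [16]. For Kuroiwa's relations, arcwise connectedness was proved by Han, Wang and Huang [6], connectedness by scalarization was studied by Jiménez [8], and contractibility was proved by Chen and Han [2] for cone-compact values. Weaker compactness conditions on the values remain under study; see [5] and its references. For the Minkowski difference order, the question was considered by Sharma and Khushboo [18] and by Kapoor, Ahmad and Sharma [9]. The latter authors obtained path connectedness for continuous, strictly natural quasi-convex maps with compact values on compact convex sets, and asked for weaker assumptions.

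The order is designed for bounded sets, but [9] covers only compact ones. Moreover, a standing assumption there makes all values translates of one set (Remark 2.1). We remove that assumption and determine how far compactness of the values can be relaxed. We keep a compact convex feasible set, Hausdorff continuity and strict natural quasi-convexity.

If the values are weakly compact, the solution set is an absolute retract, although it need not be closed (Theorem 4.1). If a closed bounded convex symmetric subset $W$ of a Banach space is not weakly compact, then path connectedness fails for problems whose values lie in $W$ plus a three-dimensional subspace. The failure is as strong as it can be for separable values: every coanalytic space occurs as an open and closed part of a solution set (Theorem 4.2 and Corollary 4.2). It follows that a Banach space is reflexive exactly when all such problems with closed bounded convex values have path connected solution sets (Theorem 4.3).

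In particular, the property fails in $C[0,1]$, $L^\infty[0,1]$ and $\ell^\infty$ with their natural cones. This separates the two approaches to set optimization, since for the same problems Kuroiwa's $l$-minimal solution set is always an absolute retract (Remark 4.2).

Our positive argument follows the idea of [2, 17] of minimizing a scalar function that depends on a reference point. The negative argument starts from James's sequences [7]. It has precedents in approximation theory. After renorming a nonreflexive space, Konyagin [14] obtained sets without Chebyshev centers, and Kaufman [11] realized analytic sets as sets of points having a nearest point in a nonreflexive subspace. The main new step here is Proposition 3.3, which turns a countable system of inequalities on $\ell^1$ into a convex set optimization problem.

The paper is organized as follows. Section 2 fixes the notation. Section 3 develops a selection of minimal solutions and the realization result just mentioned. Section 4 contains the main theorems. Section 5 treats robust Nash equilibria. It shows that [9, Theorem 5.1] is false as stated and identifies the dependence graphs for which its conclusion holds. Section 6 gives concluding remarks.

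## 2. PRELIMINARIES

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $C\subseteq Y$ be a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$. Fix $\eta\in Y^*$ with $\|\eta\|=1$ and $\eta\ge0$ on $C$. Then $\eta>0$ on $\operatorname{int}C$.

We write $\mathscr B(Y)$ for the family of nonempty bounded subsets of $Y$, and $d_H$ for the Hausdorff distance. Continuity and Lipschitz continuity of set-valued maps refer to $d_H$. For compact values, this continuity is equivalent to upper and lower semi-continuity together.

The Minkowski difference is $A\dot-B:=\{y\in Y:y+B\subseteq A\}$. The relation $A\preceq^{ml}_CB$ of [10] means that $A\dot-B$ meets $-C$, and $A\prec^{ml}_CB$ means that it meets $-\operatorname{int}C$. We drop the indices, so that
$$A\preceq B\iff B-c\subseteq A\ \text{ for some }c\in C,$$
$$A\prec B\iff B-c\subseteq A\ \text{ for some }c\in\operatorname{int}C.$$
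For $S\subseteq X$ and $F:S\to\mathscr B(Y)$, consider the problem
$$\min F(x)\quad\text{subject to }x\in S.\tag{P}$$

**Definition 2.1.** A point $x\in S$ is

(a) an *$ml$-minimal solution* if $y\in S$ and $F(y)\preceq F(x)$ imply $F(y)=F(x)$;

(b) a *weakly $ml$-minimal solution* if no $y\in S$ satisfies $F(y)\prec F(x)$.

The corresponding solution sets are denoted by $\operatorname{Min}(F,S)$ and $\operatorname{WMin}(F,S)$.

**Definition 2.2.** [9] Let $S$ be convex. The map $F$ is *strictly natural $ml$-type $C$-quasi-convex* if, for all distinct $x_1,x_2\in S$ and all $t\in(0,1)$, there is $\theta\in[0,1]$ with
$$F(tx_1+(1-t)x_2)\prec\theta F(x_1)+(1-\theta)F(x_2).$$
It is *strictly $ml$-type $C$-convex* if one can always take $\theta=t$.

For brevity, we say *strictly natural quasi-convex* and *strictly convex*, respectively.

**Definition 2.3.** Problem (P) is *admissible* if $S$ is nonempty, compact and convex, and $F$ is continuous and strictly natural quasi-convex with nonempty closed bounded values.

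**Remark 2.1.** In [9] it is also assumed that $F(x)\dot-F(y)\neq\emptyset$ for all $x,y$. Suppose that $F(y)+a\subseteq F(x)$ and $F(x)+b\subseteq F(y)$. Then $F(x)+a+b\subseteq F(x)$, so $a+b=0$ by boundedness, and $F(x)=F(y)+a$. That assumption therefore reduces (P) to a vector optimization problem. We do not make it.

A nonempty metrizable space $M$ is an *absolute retract* if every continuous map from a closed subset of a metric space into $M$ extends continuously to the whole space. Absolute retracts are contractible and locally contractible, hence path connected. By Dugundji's theorem [4], every nonempty convex subset of a normed space is an absolute retract.

A subset of a Polish space is *analytic* if it is empty or a continuous image of a Polish space. It is *coanalytic* if its complement is analytic. A *coanalytic space* is a space homeomorphic to a coanalytic subset of the Hilbert cube. The Polish spaces are, up to homeomorphism, the $G_\delta$ subsets of the Hilbert cube. Every Borel set is coanalytic, and every nondegenerate interval has a coanalytic subset that is not Borel. See [12] for these facts.

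The next lemma is essentially due to James [7]. We include a proof of the form that we need.

**Lemma 2.1.** *Let $B$ be a closed bounded convex symmetric subset of a Banach space $Z$. If $B$ is not weakly compact, then there are $z_k\in B$ and a bounded sequence $(\psi_n)$ in $Z^*$ such that $\psi_n(z_k)=1$ for $n\le k$ and $\psi_n(z_k)=0$ for $n>k$.*

*Proof.* The weak* closure of $B$ in $Z^{**}$ contains a point $\zeta\notin Z$. Put $d:=\operatorname{dist}(\zeta,Z)>0$.

Suppose that $z_k$ and $\psi_k$ have been chosen for $k<n$. The restriction of $\zeta$ to the annihilator of $z_1,\dots,z_{n-1}$ has norm at least $d$. Choose $\psi_n$ in this annihilator with $\zeta(\psi_n)=2$ and $\|\psi_n\|\le3/d$.

The image of $B$ under $(\psi_1,\dots,\psi_n)$ is a symmetric convex subset of $\mathbb R^n$ whose closure contains $(2,\dots,2)$. It therefore contains $(1,\dots,1)$. Let $z_n\in B$ be a preimage of this point. □

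## 3. GENERALIZED CONVEXITY AND THE MINKOWSKI DIFFERENCE ORDER

For $A,B\in\mathscr B(Y)$, define
$$\Phi(A):=\inf_{a\in A}\eta(a),\qquad \Delta(A,B):=\inf_{c\in C}\ \sup_{b\in B}\ \operatorname{dist}(b-c,A).$$
Thus $\Delta(A,B)$ measures by how much the relation $A\preceq B$ fails.

**Lemma 3.1.** *For sets in $\mathscr B(Y)$, the following statements hold.*

(a) *We have $\Delta(A,B)\le d_H(A,B)$, $\Delta(A,D)\le\Delta(A,B)+\Delta(B,D)$ and $\Phi(A)\le\Phi(B)+\Delta(A,B)$. In particular, $\Delta$ and $\Phi$ are continuous.*

(b) *If $A\preceq B$, then $\Delta(A,B)=0$. The converse holds when $A$ is weakly compact.*

(c) *If $\theta\in[0,1]$ and $A\prec\theta A_1+(1-\theta)A_2$, then, for every $B$,*
$$\Phi(A)<\theta\Phi(A_1)+(1-\theta)\Phi(A_2),\qquad \Delta(A,B)\le\theta\Delta(A_1,B)+(1-\theta)\Delta(A_2,B).$$

*Proof.* (a) The first inequality follows by taking $c=0$. For $c,c'\in C$,
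$$\sup_{d\in D}\operatorname{dist}(d-c'-c,A)\le\sup_{d\in D}\operatorname{dist}(d-c',B)+\sup_{b\in B}\operatorname{dist}(b-c,A),$$
which gives the second. The third follows from $\Phi(A)\le\eta(b)+\operatorname{dist}(b-c,A)$ for $b\in B$ and $c\in C$.

(b) The first assertion is clear. Let $A$ be weakly compact, and let $c_n\in C$ satisfy $\sup_{b\in B}\operatorname{dist}(b-c_n,A)\to0$. Using one fixed $b\in B$, we find a subnet of $(c_n)$ converging weakly to some $c$. Since $C$ is weakly closed, $c\in C$. For every $b\in B$, the point $b-c$ is a weak limit of points of $A$. Hence $B-c\subseteq A$.

(c) Choose $c\in\operatorname{int}C$ with $\theta A_1+(1-\theta)A_2-c\subseteq A$. The first inequality follows from $\eta(c)>0$. For $c_1,c_2\in C$, put $\bar c:=c+\theta c_1+(1-\theta)c_2\in C$. Then, for $b\in B$,
$$\operatorname{dist}(b-\bar c,A)\le\theta\operatorname{dist}(b-c_1,A_1)+(1-\theta)\operatorname{dist}(b-c_2,A_2).$$
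This gives the second inequality. □

The following fact corresponds to [9, Propositions 3.6 and 4.1].

**Proposition 3.1.** *If $S$ is convex and $F:S\to\mathscr B(Y)$ is strictly natural quasi-convex, then*
$$\operatorname{Min}(F,S)=\operatorname{WMin}(F,S)=\{x\in S:F(y)\preceq F(x)\text{ only for }y=x\}.$$

*Proof.* The last set is contained in the first. The first is contained in the second, because $F(y)\prec F(x)$ implies $\Phi(F(y))<\Phi(F(x))$.

Finally, let $y\ne x$ and $F(x)-c\subseteq F(y)$ with $c\in C$. For the midpoint $m$ of $x$ and $y$, there are $\theta\in[0,1]$ and $c'\in\operatorname{int}C$ with
$$F(m)\supseteq\theta F(y)+(1-\theta)F(x)-c'\supseteq F(x)-\theta c-c'.$$
Thus $F(m)\prec F(x)$, and $x\notin\operatorname{WMin}(F,S)$. □

The proof in [9] retracts $S$ onto the solution set, using lower semi-continuity of the level map $L(x):=\{y\in S:F(y)\preceq F(x)\}$. This method is unavailable without the assumption in Remark 2.1. The next example uses the convex set of Arrow, Barankin and Blackwell [1].

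**Example 3.1.** Let $S\subseteq\mathbb R^3$ be the convex hull of the circle $\{x_1^2+x_2^2=1,\ x_3=0\}$ and the point $(1,0,-1)$. Let $Y=\mathbb R^4$, $C=\mathbb R^4_+$, and
$$F(x):=\big(x_1^2+x_2^2+(1+x_3)^2\big)(1,1,1,1)+[0,2+x_1]\times[0,2-x_1]\times[0,2+x_2]\times[0,2-x_2].$$
This map is continuous and strictly convex, with compact values. Comparing side lengths, we see that $F(y)\preceq F(x)$ exactly when $y_1=x_1$, $y_2=x_2$ and $y_3\le x_3$. All points of the circle are minimal except $(1,0,0)$. Hence $\operatorname{Min}(F,S)$ is not closed and is not a retract of $S$. Also, $L$ is not lower semi-continuous at $(1,0,0)$.

We replace the retraction by a family of maps depending on a regularization parameter. Put
$$M(F):=\{x\in S:\Delta(F(y),F(x))>0\text{ for all }y\in S\setminus\{x\}\}.$$

**Proposition 3.2.** *Let $\Omega$ be a metric space and $S$ a nonempty compact convex set. Let $(p,x)\mapsto F_p(x)\in\mathscr B(Y)$ be continuous on $\Omega\times S$, with each $F_p$ strictly natural quasi-convex. For $(p,x,\varepsilon)\in\Omega\times S\times(0,1]$, the function*
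$$y\mapsto\Delta(F_p(y),F_p(x))+\varepsilon\,\Phi(F_p(y))\tag{3.1}$$
*has a unique minimizer $R(p,x,\varepsilon)$ on $S$. Moreover:*

(a) *$R(p,x,\varepsilon)\in M(F_p)$, and $R$ is continuous;*

(b) *if $(p_n,x_n,\varepsilon_n)\to(p,x,0)$ and $x\in M(F_p)$, then $R(p_n,x_n,\varepsilon_n)\to x$.*

*Proof.* A minimizer exists by compactness. If there were two, Lemma 3.1(c) would give a smaller value at their midpoint.

Let $\bar y$ be the minimizer, and suppose that $\Delta(F_p(y),F_p(\bar y))=0$. By Lemma 3.1(a), neither term of (3.1) is larger at $y$ than at $\bar y$. Thus $y=\bar y$, which proves $\bar y\in M(F_p)$.

Let $(p_n,x_n,\varepsilon_n)\to(p,x,\varepsilon)$ with $\varepsilon\in[0,1]$. Every cluster point $y$ of $R(p_n,x_n,\varepsilon_n)$ minimizes (3.1) for $(p,x,\varepsilon)$. If $\varepsilon>0$, then $y=R(p,x,\varepsilon)$. If $\varepsilon=0$, the minimum value is zero, so $y=x$ whenever $x\in M(F_p)$. Compactness of $S$ now gives both continuity and (b). □

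**Lemma 3.2.** *Let $S\subseteq X$ be nonempty and convex, and let $M\subseteq S$. Suppose that $R:S\times(0,1]\to M$ is continuous, and that $R(x_n,\varepsilon_n)\to x$ whenever $x_n\to x\in M$ and $\varepsilon_n\to0$. Then $M$ is an absolute retract.*

*Proof.* Let $A$ be a nonempty closed subset of a metric space $T$, and let $f:A\to M$ be continuous. By Dugundji's theorem, $f$ has a continuous extension $\tilde f:T\to S$. The map equal to $f$ on $A$ and to
$$t\mapsto R\big(\tilde f(t),\min\{1,\operatorname{dist}(t,A)\}\big)$$
outside $A$ is a continuous extension with values in $M$. □

We now show what the order can express when weak compactness is absent. For a countably infinite set $I$, let $\ell^1_+(I)$ be the cone of nonnegative summable families.

**Proposition 3.3.** *Let $Y$ be a Banach space, and let $W\subseteq Y$ be closed, bounded, convex, symmetric and not weakly compact. Let $S$ be a nonempty compact convex set, and let $\phi:S\to\mathbb R$ be Lipschitz and strictly convex. Consider countably many pairs $(a_i,\beta_i)$, where $a_i\in\ell^\infty(I)$ has norm one and $\beta_i:S\to[-1,1]$ is convex and Lipschitz. Put*
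$$\Sigma(y,x):=\{\lambda\in\ell^1_+(I):\langle a_i,\lambda\rangle\le\beta_i(x)-\beta_i(y)\text{ for all }i\}.$$
*Then there are a three-dimensional subspace $V\subseteq Y$ and a Lipschitz, strictly convex map $F$ on $S$, whose values are nonempty separable closed bounded convex subsets of $V+W$, such that:*

(a) *if $F(y)\preceq F(x)$, then $\phi(y)\le\phi(x)$ and $\Sigma(y,x)\ne\emptyset$;*

(b) *if some $\lambda\in\Sigma(y,x)$ satisfies $\|\lambda\|_1\le\phi(x)-\phi(y)$, then $F(y)\preceq F(x)$.*

No common bound on the Lipschitz constants of the $\beta_i$ is required.

*Proof. Step 1: reduction of the system.* Identify $I$ with $\mathbb N$. Given a pair $(a,\beta)$, let $a^N$ agree with $a$ in the coordinates $k<N$ and equal $-1$ in the others. For $\lambda\ge0$, we have $\langle a^N,\lambda\rangle\uparrow\langle a,\lambda\rangle$. Replacing $(a,\beta)$ by all the pairs $(a^N,\beta)$ therefore leaves $\Sigma$ unchanged. So does adding the inequalities $-\lambda_k\le0$.

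We may thus assume that the pairs are indexed by $i\in\mathbb N$, that every $a_i$ is eventually constant, and that the inequalities $-\lambda_k\le0$ belong to the system.

*Step 2: the functionals.* Take $e\in\operatorname{int}C$. Since $Y$ is infinite-dimensional, we can write
$$Y=\mathbb Re\oplus V_2\oplus Z,\qquad V_2\oplus Z=\ker\eta,$$
with $\dim V_2=2$ and $Z$ closed. Put $V:=\mathbb Re\oplus V_2$ and $B:=(W+V)\cap Z$.

The set $B$ is the projection of $W$ onto $Z$ along $V$, so it is bounded, convex and symmetric. It is closed, since $W$ is closed and bounded and $\dim V<\infty$. It is not weakly compact, because $W$ is weakly closed and lies in the sum of $B$ and a compact set. After multiplying $e$ by a large constant, we have
$$e+B\subseteq C.\tag{3.2}$$

Take $z_k$ and $\psi_n$ from Lemma 2.1. Let $B_0\subseteq B$ be the closed convex hull of the points $\pm z_k$, and let $Z_0$ be their closed linear span. The sequence $(\psi_n)$ is bounded and tends to zero at every $z_k$. Hence
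$$\psi_n(z)\to0\quad\text{for all }z\in Z_0.\tag{3.3}$$
If $a_i(k)$ is constant for $k\ge N$, put
$$\chi_i:=\sum_{k<N}a_i(k)(\psi_k-\psi_{k+1})+a_i(N)\psi_N\in Z^*.$$
Then $\chi_i(z_k)=a_i(k)$ for every $k$. Consequently $|\chi_i|\le1$ on $B_0$, and there is $p_i\in B_0$ with $\chi_i(p_i)=1$.

*Step 3: the sets.* Identify $V_2$ with the Euclidean plane. Let $D$ be its closed unit disc, and let $v_i:=(\cos\frac1i,\sin\frac1i)$. Each $v_i$ is isolated among these points, so we can choose numbers $L_i$ with
$$L_i\ge2+\operatorname{Lip}(\beta_i),\qquad L_i(1-v_j\cdot v_i)\ge2\quad(j\ne i).\tag{3.4}$$
The function $\rho(x):=1+\max_S\phi-\phi(x)$ is concave and at least $1$. Define
$$G(x):=\{v+z:\ v\in D,\ z\in\rho(x)B_0,\ \chi_i(z)+\beta_i(x)\le L_i(1-v\cdot v_i)\text{ for all }i\}.$$
These sets are separable, closed, convex and uniformly bounded, and they contain $0$. The graph of $G$ is convex.

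To see that $G$ is Lipschitz, put $\delta:=\max\{1,\operatorname{Lip}(\phi)\}\|x-y\|$ and suppose that $\delta\le1$. Then
$$(1-\delta)\rho(x)\le\rho(y),\qquad \beta_i(y)-(1-\delta)\beta_i(x)\le\delta L_i.$$
For $v+z\in G(x)$, it follows that
$$\chi_i((1-\delta)z)+\beta_i(y)\le(1-\delta)L_i(1-v\cdot v_i)+\delta L_i=L_i\big(1-(1-\delta)v\cdot v_i\big).$$
Thus $(1-\delta)G(x)\subseteq G(y)$. Symmetry and uniform boundedness give the Lipschitz property.

We shall use the points
$$-v_1\in G(x),\qquad v_i-\beta_i(x)p_i\in G(x)\quad(i\in\mathbb N).\tag{3.5}$$
The first inclusion holds because $v_1\cdot v_j\ge0$ for all $j$. For the second, the $i$-th inequality defining $G(x)$ is an equality. In every other inequality the left side is at most $2$, and (3.4) applies.

Now put $F(x):=\phi(x)e+G(x)$. This map is Lipschitz. For $x_1\ne x_2$, $t\in(0,1)$ and $x_t=tx_1+(1-t)x_2$, we have
$$tF(x_1)+(1-t)F(x_2)-\big(t\phi(x_1)+(1-t)\phi(x_2)-\phi(x_t)\big)e\subseteq F(x_t).$$
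The coefficient of $e$ in parentheses is positive, so $F$ is strictly convex.

*Step 4: proof of* (a). Let $F(x)-c\subseteq F(y)$ with $c\in C$. Write $c=\tau e-v-z$ with $v\in V_2$ and $z\in Z$. Applying $\eta$ gives $\phi(x)-\phi(y)=\tau\ge0$. Hence
$$G(x)+v+z\subseteq G(y).$$
By (3.5), both $v+v_1$ and $v-v_1$ lie in $D$, so $v=0$. Since $0\in G(x)$, we have $z\in Z_0$. The $i$-th inequality for the point $v_i-\beta_i(x)p_i+z\in G(y)$ reads
$$\chi_i(z)\le\beta_i(x)-\beta_i(y).\tag{3.6}$$
Put $\lambda_k:=\psi_k(z)-\psi_{k+1}(z)$. The system contains the inequalities $-\lambda_k\le0$, so (3.6) shows that $\lambda\ge0$. By (3.3), $\lambda$ is summable and $\psi_n(z)=\sum_{k\ge n}\lambda_k$. Therefore $\chi_i(z)=\langle a_i,\lambda\rangle$, and $\lambda\in\Sigma(y,x)$.

*Step 5: proof of* (b). Put $\tau:=\phi(x)-\phi(y)=\rho(y)-\rho(x)$ and $z:=\sum_k\lambda_kz_k$. Then $z\in\tau B_0$ and (3.6) holds, so $G(x)+z\subseteq G(y)$. By (3.2), $c:=\tau e-z\in C$, and $F(x)-c\subseteq F(y)$.

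Finally, dividing $F$ by $\max_S\rho$ places its values in $V+W$ and preserves all the other properties. □

## 4. PATH CONNECTEDNESS OF SOLUTION SETS OF SET OPTIMIZATION PROBLEMS

We begin with the positive result. Neither convexity of the values nor completeness of $Y$ is needed.

**Theorem 4.1.** *Let* (P) *be admissible and let $F$ have weakly compact values. Then $\operatorname{Min}(F,S)=\operatorname{WMin}(F,S)$ is an absolute retract. In particular, it is nonempty, contractible, locally contractible and path connected.*

*Proof.* Apply Proposition 3.2 with a one-point parameter space. By Lemma 3.2, $M(F)$ is an absolute retract. By Lemma 3.1(b) and Proposition 3.1, it equals both solution sets. □

The proof gives an explicit path between solutions $x_0$ and $x_1$, namely
$$t\mapsto R\big((1-t)x_0+tx_1,\ t(1-t)\big),\qquad 0<t<1.$$
Weak compactness was used only to identify $M(F)$ with the solution set. Without it, there can be further solutions, and they can form an arbitrary coanalytic space.

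**Theorem 4.2.** *Let $Y$ be a Banach space, and let $W\subseteq Y$ be closed, bounded, convex, symmetric and not weakly compact. Let $Q$ be a nonempty compact convex subset of the ball $\{\|q\|\le\frac12\}$ of a separable Hilbert space, and let $E\subseteq Q$ be coanalytic. Put $S:=Q\times[0,1]^2$.*

*Then there are a three-dimensional subspace $V\subseteq Y$ and a Lipschitz, strictly convex map $F$ on $S$, whose values are nonempty separable closed bounded convex subsets of $V+W$, such that*
$$\operatorname{Min}(F,S)=\big(E\times\{(0,0)\}\big)\cup\big(E\times\{1\}\times(0,1]\big)\cup\big(Q\times\{(1,1)\}\big).\tag{4.1}$$
*In particular, $E$ is homeomorphic to an open and closed subset of $\operatorname{Min}(F,S)=\operatorname{WMin}(F,S)$.*

*Proof.* We write points of $S$ as $x=(q,r,w)$ and $y=(q',r',w')$.

*Step 1: a tree for $A:=Q\setminus E$.* Let $\mathcal T$ be the set of finite sequences of positive integers, including the empty sequence. Write $|s|$ for the length of $s$, and $sj$ for $s$ followed by $j$. For $\sigma\in\mathbb N^{\mathbb N}$, let $\sigma|k$ be its initial segment of length $k\ge0$.

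Suppose that $A\ne\emptyset$. Then $A=g(N)$, where $g$ is continuous and $N$ is a complete separable metric space of diameter at most $1$. By the Lindelöf property, we can choose nonempty closed sets $N_s$, $s\in\mathcal T$, with $N_\emptyset=N$ and $N_s=\bigcup_jN_{sj}$, such that $N_s$ and $g(N_s)$ have diameter at most $2^{-|s|}$. Choose $q_s\in g(N_s)$. Then:

(T1) for each $q\in A$ there is $\sigma$ with $\|q-q_{\sigma|k}\|\le2^{-k}$ for all $k$;

(T2) for each $\sigma$, the sequence $(q_{\sigma|k})_k$ converges to a point of $A$.

Define
$$\kappa_s(x):=\max\{\|q-q_s\|,\ 2^{-|s|}(2-w)\}\in[0,2].$$
If $A=\emptyset$, put $\kappa_s:=0$ instead. In both cases $\kappa_s$ is convex, Lipschitz, independent of $r$ and nonincreasing in $w$.

*Step 2: the system.* For $n\in\mathbb N$, put
$$b_n(x):=\max\{w,\ r-nw\},\qquad \phi(x):=\|q\|^2+(2-r)^2+(2-w)^2.$$
The pointwise limit $b_\infty(x)$ of $b_n(x)$ equals $w$ when $w>0$, and equals $r$ when $w=0$. Also,
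$$\phi(q,r,w)-\phi(q,r',w')\ge2(r'-r)+2(w'-w)\quad\text{if }r'\ge r\text{ and }w'\ge w.\tag{4.2}$$
Let $(\xi_i)$ be an orthonormal basis of the Hilbert space. The unknown of our system is a nonnegative summable family $\big(\nu,(\mu_k)_{k\in\mathbb N},(\lambda_s)_{s\in\mathcal T}\big)$. For all $i$, $s$, $n$ and both signs, we require
$$\nu\le\pm\langle q-q',\xi_i\rangle,\tag{4.3}$$
$$\tfrac12\lambda_s-\sum_j\lambda_{sj}\le0,\tag{4.4}$$
$$\lambda_s\le\kappa_s(x)-\kappa_s(y),\tag{4.5}$$
$$-\lambda_\emptyset-\sum_{k\ge n}\mu_k\le b_n(x)-b_n(y).\tag{4.6}$$
This system has the form required in Proposition 3.3. The functions $\beta_i$ are $\pm\langle q,\xi_i\rangle$, $0$, $\kappa_s-1$ and $b_n$. Let $F$ be the map given by that proposition.

*Step 3: points outside* (4.1) *are not minimal.* Each such point $x$ falls under one of the following cases. In each case we give a point $y\ne x$ and a solution of the system. Coordinates that are not mentioned are zero.

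(i) Let $w>0$ and $r<1$. Take $y=(q,1,w)$, an integer $m\ge1/w$, and $\mu_m=1-r$. For $n\le m$, (4.6) holds because $b_n(y)-b_n(x)\le1-r$. For $n>m$, it holds because $b_n(x)=b_n(y)=w$. The other inequalities are immediate.

(ii) Let $w=0$ and $r>0$. Take $y=(q,r,r)$. Then $b_n(x)=b_n(y)=r$ and $\kappa_s(y)\le\kappa_s(x)$, so zero solves the system.

(iii) Let $q\in A$ and $w<1$. Take $y=(q,r,1)$, choose $\sigma$ as in (T1), and put $\lambda_{\sigma|k}=2^{-k}(1-w)$. Then (4.3) and (4.4) hold. Inequality (4.5) holds because
$$\kappa_{\sigma|k}(x)-\kappa_{\sigma|k}(y)=2^{-k}(1-w).$$
Inequality (4.6) holds because $b_n(x)\ge w$ and $b_n(y)=1$.

The three solutions have norms $1-r$, $0$ and $2(1-w)$. By (4.2) and Proposition 3.3(b), $F(y)\preceq F(x)$ in each case. By Proposition 3.1, $x$ is not minimal.

*Step 4: points of* (4.1) *are minimal.* Let $x$ be such a point, and suppose that $F(y)\preceq F(x)$. By Proposition 3.3(a), $\phi(y)\le\phi(x)$ and the system has a solution. Inequalities (4.3) give $q'=q$. If $x=(q,1,1)$, then $\phi(y)\le\phi(x)$ already forces $y=x$.

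Now let $q\in E$. We claim that $\lambda_\emptyset=0$. This follows at once from (4.5) if $A=\emptyset$. Otherwise, suppose that $\lambda_\emptyset>0$. By (4.4), there is $\sigma$ with $\lambda_{\sigma|k}>0$ for all $k$. Then (4.5) gives
$$\kappa_{\sigma|k}(x)>\kappa_{\sigma|k}(y)\ge\|q-q_{\sigma|k}\|.$$
Hence $\|q-q_{\sigma|k}\|<2^{1-k}$ for all $k$. By (T2), $q\in A$, a contradiction.

Letting $n\to\infty$ in (4.6), we obtain $b_\infty(y)\le b_\infty(x)$. If $x=(q,0,0)$, then $b_\infty(y)=0$, so $y=x$. If $x=(q,1,w)$ with $w>0$, then $w'\le b_\infty(y)\le w$. Together with $r'\le1$ and $\phi(y)\le\phi(x)$, this again gives $y=x$.

Thus (4.1) holds. On this set $r$ takes only the values $0$ and $1$, so $E\times\{(0,0)\}$ is relatively open and closed. □

**Example 4.1.** Taking $Q=E=\{0\}$ gives a problem on the unit square with solution set
$$\{(0,0)\}\cup\big(\{1\}\times(0,1]\big).$$
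For $w>0$, the passage from $(0,w)$ to $(1,w)$ changes only finitely many of the functions $b_n$, and a translation involving one vector $z_m$ compensates for the change. For $w=0$ all of them change. Compensation would then require a vector behaving like a weak limit of $(z_m)$, which (3.3) excludes.

We can now state the main result. By Proposition 3.1, it holds equally for weak minimal solutions.

**Theorem 4.3.** *Let $Y\neq\{0\}$ be a Banach space, and let $C\subseteq Y$ be any closed convex pointed cone with nonempty interior. The following statements are equivalent.*

(a) *$Y$ is reflexive.*

(b) *$\operatorname{Min}(F,S)$ is an absolute retract for every admissible problem with convex values.*

(c) *$\operatorname{Min}(F,S)$ is path connected for every admissible problem with convex values.*

(d) *$\operatorname{Min}(F,[0,1]^2)$ is connected for every Lipschitz, strictly convex map $F$ on $[0,1]^2$ with nonempty closed bounded convex values.*

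*Proof.* Closed bounded convex subsets of a reflexive space are weakly compact, so Theorem 4.1 gives (a)⇒(b). The implications (b)⇒(c)⇒(d) are clear. If $Y$ is not reflexive, its closed unit ball is not weakly compact. Example 4.1, with this ball as $W$, then contradicts (d). □

Weak compactness is also the exact condition within each Banach space.

**Corollary 4.1.** *Let $W$ be a nonempty closed bounded convex symmetric subset of a Banach space $Y$. Consider the admissible problems whose values are convex subsets of $V+W$ for some finite-dimensional subspace $V$. All of them have path connected solution sets if and only if $W$ is weakly compact.*

*Proof.* A closed bounded convex subset of $V+W$ is weakly closed and lies in the sum of $W$ and a compact set. If $W$ is weakly compact, Theorem 4.1 therefore applies. The converse follows from Example 4.1. □

**Corollary 4.2.** *Let $Y$ be a nonreflexive Banach space. A topological space is homeomorphic to an open and closed subset of the solution set of an admissible problem with separable convex values if and only if it is coanalytic. With three decision variables, the solution set can fail to be Borel.*

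*Proof.* For sufficiency, apply Theorem 4.2 with a Hilbert cube in $\ell^2$ as $Q$. For the last assertion, take $Q=[-\frac12,\frac12]$ and a coanalytic set $E$ that is not Borel.

Conversely, let the values be separable. By continuity of $F$ and separability of $S$, they lie in one separable closed subspace $Y_0$. Any $c$ with $F(x)-c\subseteq F(y)$ belongs to $Y_0$. The set
$$\{(x,y,c)\in S\times S\times(C\cap Y_0):F(x)-c\subseteq F(y)\}$$
is closed. By Proposition 3.1, $S\setminus\operatorname{Min}(F,S)$ is the projection of its part where $y\ne x$, and is therefore analytic. Thus the solution set and its open and closed subsets are coanalytic. □

**Remark 4.1.** Two variables are necessary in Theorem 4.3(d). Let (P) be admissible with $S\subseteq\mathbb R$. By Lemma 3.1(c), $\Phi\circ F$ has a unique minimizer $x^*$ and is strictly monotone on each side of it. The point $x^*$ is a minimal solution.

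Suppose that $x>x^*$ is not minimal. Then $F(y)\preceq F(x)$ for some $y<x$. For $x'\in S$ with $x'>x$, Definition 2.2 gives $\theta\in[0,1]$ and $c\in\operatorname{int}C$ with
$$\theta F(x)+(1-\theta)F(x')-c\subseteq F(x).$$
Applying $\Phi$ shows that $\theta<1$. For $b\in F(x')$, the contraction $a\mapsto\theta a+(1-\theta)b-c$ maps the closed set $F(x)$ into itself. Hence its fixed point $b-c/(1-\theta)$ lies in $F(x)$. Thus $F(x)\preceq F(x')$, and $x'$ is not minimal. The same argument applies to the left of $x^*$, so the solution set is an interval.

**Remark 4.2.** Kuroiwa's relation is $A\preceq^lB\iff B\subseteq A+C$. A point $x$ is $l$-minimal if $F(y)\preceq^lF(x)$ implies $F(x)\preceq^lF(y)$. For every admissible problem, in every normed space, the $l$-minimal solution set is an absolute retract.

Indeed, $\Delta^l(A,B):=\sup_{b\in B}\operatorname{dist}(b,A+C)$ satisfies Lemma 3.1(a) and (c). These are the only properties of $\Delta$ used in Proposition 3.2. The corresponding set $M^l(F)$ is therefore an absolute retract, and it consists of $l$-minimal points.

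If $x\notin M^l(F)$, choose $y\ne x$ with $\Delta^l(F(y),F(x))=0$, and let $m$ be their midpoint. For some $c\in\operatorname{int}C$,
$$F(x)\subseteq\operatorname{cl}(F(m)+c+C)\subseteq F(m)+C.$$
The first inclusion gives $\Phi(F(m))<\Phi(F(x))$, so $x$ is not $l$-minimal. Thus the obstruction in Theorem 4.2 does not occur for Kuroiwa's relation.

## 5. APPLICATION TO ROBUST NASH EQUILIBRIUM UNDER UNCERTAINTY

Following [3, 9], consider a game with players $\Lambda=\{1,\dots,n\}$, strategy sets $Z_\alpha$, an uncertainty set $U$, and losses $g_\alpha:S\times U\to Y$, where $S=\prod_\alpha Z_\alpha$. Put $F_\alpha(z):=g_\alpha(z,U)$. The set of best replies of player $\alpha$ is
$$BR_\alpha(z_{-\alpha}):=\operatorname{Min}(F_\alpha(\cdot,z_{-\alpha}),Z_\alpha).$$
A point $z\in S$ is a *robust Nash equilibrium* if $z_\alpha\in BR_\alpha(z_{-\alpha})$ for every $\alpha$. Weak equilibria are defined with $\operatorname{WMin}$.

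**Definition 5.1.** The game is *regular* if every $Z_\alpha$ is a nonempty compact convex subset of a normed space, and every $F_\alpha$ is continuous, has nonempty weakly compact values, and is strictly natural quasi-convex in $z_\alpha$.

Let $\Gamma$ be a directed graph on $\Lambda$ without loops. The game is *compatible with $\Gamma$* if each $BR_\alpha$ depends only on those $z_\gamma$ for which $\gamma\to\alpha$ is an edge.

In a regular game, equilibria and weak equilibria coincide by Proposition 3.1. Theorem 5.1 of [9] asserts that they form a path connected set when the $F_\alpha$ have compact values and are jointly strictly natural quasi-convex. An additional hypothesis is needed.

**Example 5.1.** Let $Y=\mathbb R$, $C=\mathbb R_+$ and $Z_1=Z_2=[-1,1]$. Take the losses
$$g_1=(z_1-2z_2)^2+z_2^2,\qquad g_2=(z_2-2z_1)^2+z_1^2,$$
with no uncertainty. Both are jointly strictly convex, and all assumptions of [9, Theorem 5.1] hold. The equilibria are $(-1,-1)$, $(0,0)$ and $(1,1)$.

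**Theorem 5.1.** *The equilibrium set of a regular game is a nonempty Polish space. Moreover, for a directed graph $\Gamma$ on $\Lambda$ without loops, the following statements hold.*

(a) *If $\Gamma$ has no directed cycle, then the equilibrium set of every regular game compatible with $\Gamma$ is an absolute retract.*

(b) *If $\Gamma$ has a directed cycle, then every nonempty Polish space is homeomorphic to the equilibrium set of a regular game compatible with $\Gamma$. The strategy sets can be chosen in a Hilbert space, and the $F_\alpha$ can be chosen jointly strictly convex, with points or compact segments as values.*

*Proof.* Apply Proposition 3.2 to player $\alpha$, with parameter $z_{-\alpha}$. We obtain a continuous map $R_\alpha(z_{-\alpha},z_\alpha,\varepsilon)$ with values in $BR_\alpha(z_{-\alpha})$. By Schauder's theorem, $z\mapsto(R_\alpha(z_{-\alpha},z_\alpha,1))_\alpha$ has a fixed point, and this point is an equilibrium.

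For each $\alpha$ and $m\in\mathbb N$, the pairs $(z,y_\alpha)$ with
$$\|y_\alpha-z_\alpha\|\ge1/m,\qquad \Delta(F_\alpha(y_\alpha,z_{-\alpha}),F_\alpha(z))=0$$
form a compact set. By Lemma 3.1(b) and Proposition 3.1, the projections of these sets cover exactly the non-equilibria. Hence the equilibrium set is a $G_\delta$ subset of $S$, and so is Polish.

(a) Number the players so that $\gamma\to\alpha$ implies $\gamma<\alpha$. For $x\in S$ and $\varepsilon\in(0,1]$, define successively
$$y_\alpha:=R_\alpha\big((y_1,\dots,y_{\alpha-1},x_{\alpha+1},\dots,x_n),\,x_\alpha,\,\varepsilon\big).$$
Since $BR_\alpha$ does not depend on later players, $y$ is an equilibrium. It depends continuously on $(x,\varepsilon)$. If $x$ tends to an equilibrium $\bar x$ and $\varepsilon\to0$, then Proposition 3.2(b) and induction on $\alpha$ give $y\to\bar x$. Lemma 3.2 applies.

(b) Let the cycle be $1\to2\to\dots\to k\to1$, where $k\ge2$. Represent the given space as a $G_\delta$ subset $E$ of a compact convex set $Q\subseteq\ell^2$ of diameter at most $1$, with $0\in E$. Write $E=\bigcap_mO_m$, where the $O_m$ are decreasing and relatively open in $Q$.

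For each $m$, choose $q_{mj}\in Q$ and $\rho_{mj}\in(0,1]$, $j\in\mathbb N$, with two properties. The open balls in $Q$ with centers $q_{mj}$ and radii $\rho_{mj}$ lie in $O_m$, and the concentric open balls with radii $\rho_{mj}/m$ cover $O_m$. On $Q\times[0,1]$, put
$$h(q,w):=\sum_{m,j\ge1}2^{-m-j}\max\Big\{\|q-q_{mj}\|,\ \rho_{mj}\Big(w-\frac1m\Big)\Big\}.$$
This function is continuous, convex and nondecreasing in $w$, with values in $[0,1]$. We claim that
$$q\in E\iff h(q,w)>h(q,0)\text{ for all }w\in(0,1].\tag{5.1}$$
If $q\in E$ and $w>0$, choose $m\ge2/w$ and $j$ with $\|q-q_{mj}\|<\rho_{mj}/m$. The corresponding term is larger at $w$ than at $0$. If $q\notin O_N$ for some $N$, then the terms with $m\ge N$ do not depend on $w$, and those with $m<N$ are constant for $w\le1/N$. This proves (5.1).

Let $Z_1:=Q\times[0,1]$, with elements $z_1=(p,w)$. Let $Z_\alpha:=Q$ for $2\le\alpha\le k$, and $Z_\alpha:=\{0\}$ for $\alpha>k$. Define
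$$T_1(q):=(q,\|q\|^2),\qquad T_2(p,w):=(1-w)p,\qquad T_\alpha(q):=q\quad(3\le\alpha\le k).$$
With $z_0:=z_k$, put
$$f_\alpha(z):=\|z_\alpha-T_\alpha(z_{\alpha-1})\|^2+K\|z_{-\alpha}\|^2\quad(\alpha\le k),\qquad f_\alpha(z):=\|z\|^2\quad(\alpha>k).$$
For $\alpha\le k$, the second derivative of $f_\alpha$ in a direction $d$ is
$$2\|d_\alpha-T_\alpha'd_{\alpha-1}\|^2-2\big\langle z_\alpha-T_\alpha(z_{\alpha-1}),\,T_\alpha''(d_{\alpha-1},d_{\alpha-1})\big\rangle+2K\|d_{-\alpha}\|^2.$$
For large $K$, this is positive on $S$ whenever $d\ne0$. Thus all $f_\alpha$ are strictly convex.

Take $e\in\operatorname{int}C$ and $U=[0,1]$, and define
$$g_1(z,u):=\big(f_1(z)+u(1-h(z_k,w))\big)e,\qquad g_\alpha(z,u):=f_\alpha(z)e\quad(\alpha\ge2).$$
For $\omega,\omega'\ge0$, the relation $[a,a+\omega]e\preceq[a',a'+\omega']e$ holds exactly when $a\le a'$ and $\omega\ge\omega'$. The strict relation holds exactly when $a<a'$ and $\omega\ge\omega'$. Hence all $F_\alpha$ are jointly strictly convex, and the game is regular and compatible with $\Gamma$.

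For $2\le\alpha\le k$, the unique best reply is $T_\alpha(z_{\alpha-1})$. Given $z_k=q$, player 1 minimizes the pair
$$\big(\|p-q\|^2+(w-\|q\|^2)^2,\ h(q,w)\big)$$
in the componentwise order. Every best reply has $p=q$. If $q=0$, the only best reply is $(0,0)$. If $q\ne0$, then (5.1) shows that $(q,0)$ is a best reply exactly when $q\in E$.

At an equilibrium, $z_2=\dots=z_k=p=q$ and $q=(1-w)q$. Thus $w=0$, also when $q=0$. The equilibria are therefore exactly the points
$$\big((q,0),q,\dots,q,0,\dots,0\big),\qquad q\in E.$$
They form a space homeomorphic to $E$. □

## 6. CONCLUSIONS

For continuous, strictly natural quasi-convex problems on compact convex sets, weak compactness of the values makes the solution set an absolute retract under the Minkowski difference order. In Banach spaces this condition is sharp in the sense of Corollary 4.1. For closed bounded convex values, path connectedness of all solution sets characterizes reflexivity. For regular games, path connectedness of all equilibrium sets characterizes the acyclic dependence graphs.

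Our negative results use completeness of the image space and concern the lower order of [10]. We do not know whether they extend to all incomplete normed spaces, or to the corresponding upper order.
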